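\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\tb}{\bar{\tau}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{A short proof of asymptotic flocking for the\\
Cucker-Smale model with bounded variable delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Continelli's flocking theorem for the
Cucker-Smale model with a continuous time delay of arbitrary bounded size. As in
the original theorem, the influence function is positive, bounded and
continuous, its running minimum has divergent integral, and the velocities align
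at an exponential rate independent of the number of agents. The proof uses one
monotonicity property of nonnegative solutions of the velocity equation,
followed by one integration.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34D05, 34K20, 92D25.

\noindent\textbf{Keywords:} Cucker-Smale model, time delay, flocking, Harnack
inequality.

\section{Introduction}

Two standard models of self-organization are the Hegselmann-Krause model
\cite{HK}, in which agents average their opinions, and the Cucker-Smale model
\cite{CS}, in which they average their velocities. For the latter, the basic
question is whether the group stays together while its velocities align. Ha and
Liu \cite{HL} showed that this happens for all initial data when the influence
function is nonincreasing and has divergent integral.

Since information takes time to travel, it is natural to let each agent react to
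past states of the others. Early flocking results of this kind restrict the size
of the delay, see e.g.\ \cite{CH,CL,PT}. Arbitrary bounded delays were treated
in \cite{DHK} on directed graphs and in \cite{H} for normalized weights, under
conditions on the decay of the influence function or on the data. Rodriguez
Cartabia \cite{RC} reached the divergent integral condition for every constant
delay. Continelli \cite{C} extended his argument to variable delays and to
influence functions that need not be monotone. Related models are studied in
\cite{CP,CCP,C2}.

In this paper, we give a simpler proof of the main theorem of \cite{C}. The
proofs in \cite{RC,C} contract the velocity diameter by following a pair of
agents, with two cases according to the sign of their relative velocity in a
given direction. To bound the positions, they interpolate the contraction
factors by cube roots and differentiate a functional containing the running
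maximum of the position diameter. None of these steps is needed here. We observe
that a nonnegative scalar solution of the velocity equation becomes
nondecreasing when multiplied by a fixed exponential. This gives both the
maximum principle and a Harnack-type lower bound, and hence the contraction.
Integrating the contraction estimate in its starting time then bounds the
positions.

The closest earlier form of the contraction is due to Haskovec and Rodriguez
Cartabia \cite[Lemmas 6 and 7]{HRC}. For a model with finite communication
speed, they show that, if the delays stay bounded, the convex hull of the recent
velocities shrinks towards the mean velocity. Our Lemma~\ref{harnack} is a dual
form of that statement, and we do not claim the contraction itself as new. They
prove invariance of the hull by iterating a set inclusion, and its shrinking by
inserting the variation of constants formula into itself and accounting for the
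mass of every coefficient. With nonnegative scalar solutions the remainder terms
can simply be dropped. Moreover, in their setting a bound on the delays already
bounds the distances, whereas here the bound on the distances has to be proved.

We also use some older ideas. Exponential persistence of a velocity gap, and its
transfer from one agent to a neighbour, appear in
\cite[Lemma 4.2 and Proposition 4.1]{DHK}. Deducing decay of the oscillation
from a lower bound on nonnegative solutions is the classical argument of Doeblin
for Markov chains (see \cite{Sen}) and of Moser \cite{Mo} for elliptic
equations. Playing the loss of velocity spread against a primitive of the
influence function goes back to \cite{HL}, and is also the principle behind the
functional in \cite{RC,C}.

\medskip
Let $N\geq2$, and write $x_i(t),v_i(t)\in\RR^d$ for the position and velocity of
agent $i\in\{1,\dots,N\}$. The system under study is
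\begin{equation}\label{cs}
\begin{cases}
\dot x_i(t)=v_i(t),\\[2pt]
\dot v_i(t)=\displaystyle\sum_{j:j\neq i}a_{ij}(t)
\bigl(v_j(t-\tau(t))-v_i(t)\bigr),
\end{cases}
\qquad t>0,
\end{equation}
where
\begin{equation}\label{weights}
a_{ij}(t):=\frac{1}{N-1}\,\psi\bigl(|x_i(t)-x_j(t-\tau(t))|\bigr).
\end{equation}
The delay $\tau$ is continuous and, for some $\tb>0$,
\begin{equation}\label{delay}
0\leq\tau(t)\leq\tb,\qquad\forall t\geq0.
\end{equation}
The initial data are arbitrary continuous functions:
\begin{equation}\label{data}
x_i(s)=x_i^0(s),\quad v_i(s)=v_i^0(s),\qquad\forall s\in[-\tb,0].
\end{equation}
Solutions are understood to be continuous on $[-\tb,\infty)$ and of class $C^1$
on $(0,\infty)$. Their uniqueness plays no role. The influence function $\psi$
is positive, bounded and continuous, and we put
\[
K:=\|\psi\|_\infty,\qquad \Psi(r):=\min_{s\in[0,r]}\psi(s),\quad r\geq0.
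\]
Thus $\Psi$ is continuous and nonincreasing, with $0<\Psi\leq K$. Finally, let
\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,
\]
\[
D_0:=\max_{i,j}\max_{s,t\in[-\tb,0]}|v_i(s)-v_j(t)|,\qquad
R_V^0:=\max_i\max_{s\in[-\tb,0]}|v_i(s)|.
\]

\begin{defn}
A solution of \eqref{cs} exhibits \emph{asymptotic flocking} if $d_X$ is bounded
on $[-\tb,\infty)$ and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

The result we prove is \cite[Theorem 1.1]{C}, with explicit constants.

\begin{thm}[Unconditional flocking]\label{main}
Let $\tau$ be continuous and satisfy \eqref{delay}. Let $\psi:\RR\to\RR$ be
positive, bounded and continuous, with
\begin{equation}\label{tail}
\int_0^{\infty}\Psi(r)\,dr=\infty.
\end{equation}
Then, for every solution of \eqref{cs} with continuous initial data
\eqref{data}, there are positive constants $d^*$ and $C$, with $C$ independent
of $N$, such that
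\begin{equation}\label{pos}
\sup_{t\geq-\tb}d_X(t)\leq d^*
\end{equation}
and
\begin{equation}\label{vel}
d_V(t)\leq D_0\,e^{-C(t-2\tb)},\qquad\forall t\geq-\tb.
\end{equation}
More precisely, define $\kappa$, $r_0$ and $\rho\geq r_0$ by
\begin{equation}\label{const}
\kappa:=\tfrac13e^{-4K\tb},\qquad r_0:=d_X(0)+4\tb R_V^0,\qquad
\kappa\int_{r_0}^{\rho}\Psi(r)\,dr=D_0.
\end{equation}
Then $d_X(t)\leq\rho$ for all $t\geq0$, and one can take $C=\kappa\Psi(\rho)$.
\end{thm}

\begin{oss}
The number $\rho$ exists by \eqref{tail} and is unique because $\Psi>0$. The
rate $C$ depends only on $\psi$, $\tb$ and the three numbers $d_X(0)$, $R_V^0$,
$D_0$. As in \cite{C}, where the rate also depends on the size of the data, this
is what independence of $N$ means. We have chosen $\kappa$ for brevity and do
not claim to improve the numerical value of the rate in \cite{C}.
\end{oss}

Section 2 contains the lower bound for nonnegative solutions and the resulting
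contraction. Section 3 deduces Theorem~\ref{main}.

\section{Preliminaries}

Fix a solution as in Theorem~\ref{main}. Its weights are then given nonnegative
functions of time with $\sum_{j\neq i}a_{ij}(t)\leq K$. With these weights,
consider the scalar linear system
\begin{equation}\label{lin}
\dot u_i(t)=\sum_{j:j\neq i}a_{ij}(t)\bigl(u_j(t-\tau(t))-u_i(t)\bigr),
\qquad i=1,\dots,N.
\end{equation}
It is solved by $u_i=\langle v_i,\xi\rangle+b$ for every $\xi\in\RR^d$ and
$b\in\RR$.

\begin{lem}\label{harnack}
Let $T\geq0$. Let $u_1,\dots,u_N$ be continuous on $[T-\tb,\infty)$, solve
\eqref{lin} for $t>T$, and be nonnegative on $[T-\tb,T]$. Then they are
nonnegative on $[T-\tb,\infty)$. If, in addition, for some $\alpha\in(0,K]$,
\begin{equation}\label{low}
a_{ij}(t)\geq\frac{\alpha}{N-1},\qquad
\forall t\in[T+\tb,T+2\tb],\ \forall i\neq j,
\end{equation}
then, for every $i$,
\begin{equation}\label{har}
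u_i(t)\geq3\tb\kappa\alpha\cdot\frac1N\sum_{j=1}^Nu_j(T),\qquad
\forall t\in[T+2\tb,T+3\tb].
\end{equation}
\end{lem}

\begin{proof}
For $t>T$, the function $y_i(t):=e^{K(t-T)}u_i(t)$ satisfies
\begin{equation}\label{key}
\dot y_i(t)=e^{K(t-T)}\Bigl[\Bigl(K-\sum_{j:j\neq i}a_{ij}(t)\Bigr)u_i(t)
+\sum_{j:j\neq i}a_{ij}(t)\,u_j(t-\tau(t))\Bigr],
\end{equation}
and all the coefficients on the right are nonnegative.

Suppose first that all the $u_j$ are positive on $[T-\tb,T]$. If $t^*>T$ were
the first time at which one of them vanishes, then by \eqref{key} every $y_i$
would be nondecreasing on $[T,t^*]$. This gives $y_i(t^*)\geq u_i(T)>0$ for all
$i$, a contradiction. In general, apply this to the solution $u_i+\epsilon$ and
let $\epsilon\downarrow0$. Hence all the $u_i$ are nonnegative and, by
\eqref{key}, all the $y_i$ are nondecreasing on $[T,\infty)$.

Now assume \eqref{low}. If $t\in[T+\tb,T+2\tb]$, then $t-\tau(t)\in[T,t]$, so
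\[
e^{K(t-T)}u_j(t-\tau(t))\geq y_j(t-\tau(t))\geq u_j(T).
\]
By \eqref{key}, $\dot y_i\geq\frac{\alpha}{N-1}\sum_{j\neq i}u_j(T)$ on this
interval, whose length is $\tb$. Thus, for $t\geq T+2\tb$,
\[
y_i(t)\geq u_i(T)+\frac{\alpha\tb}{N-1}\sum_{j:j\neq i}u_j(T)
\geq\alpha\tb\,e^{-K\tb}\cdot\frac1N\sum_{j=1}^Nu_j(T),
\]
where we used $\alpha\tb\,e^{-K\tb}\leq\min\{1,\alpha\tb\}$. For $t\leq T+3\tb$
we have $u_i(t)\geq e^{-3K\tb}y_i(t)$, and \eqref{har} follows.
\end{proof}

\begin{defn}
For $T\geq0$, let
\[
D(T):=\max_{i,j}\max_{s,t\in[T-\tb,T]}|v_i(t)-v_j(s)|.
\]
\end{defn}

\noindent The function $D$ is continuous, since the $v_i$ are, and $D(0)=D_0$.

\begin{lem}\label{contr}
For all $T\geq0$ and all $i,j$,
\begin{equation}\label{maxp}
|v_i(t)-v_j(s)|\leq D(T),\qquad |v_i(t)|\leq R_V^0,\qquad\forall s,t\geq T-\tb.
\end{equation}
If \eqref{low} holds for some $\alpha\in(0,K]$, then
\begin{equation}\label{step}
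D(T+3\tb)\leq(1-3\tb\kappa\alpha)\,D(T).
\end{equation}
\end{lem}

\begin{proof}
Fix a unit vector $\xi$. Let $m$ and $M$ be the minimum and the maximum of
$\langle v_l(\sigma),\xi\rangle$ over all $l$ and all $\sigma\in[T-\tb,T]$, so
that $M-m\leq D(T)$. Lemma~\ref{harnack} applies to both
\[
p_l:=\langle v_l,\xi\rangle-m\qquad\text{and}\qquad
q_l:=M-\langle v_l,\xi\rangle,
\]
and
\begin{equation}\label{id}
\langle v_i(t)-v_j(s),\xi\rangle=(M-m)-q_i(t)-p_j(s).
\end{equation}
For $s,t\geq T-\tb$ we have $q_i(t),p_j(s)\geq0$, so \eqref{id} is at most
$D(T)$. With $T=0$, the inequality $q_i(t)\geq0$ also gives
$\langle v_i(t),\xi\rangle\leq R_V^0$ for all $t\geq-\tb$. Maximizing over $\xi$
proves \eqref{maxp}.

Assume \eqref{low} and let $s,t\in[T+2\tb,T+3\tb]$. Since $p_l(T)+q_l(T)=M-m$
for every $l$, adding the estimates \eqref{har} for $q$ and $p$ yields
\[
q_i(t)+p_j(s)\geq3\tb\kappa\alpha\,(M-m).
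\]
As $3\tb\kappa\alpha\leq K\tb e^{-4K\tb}<1$, the quantity \eqref{id} is at most
$(1-3\tb\kappa\alpha)D(T)$. Maximizing over $\xi,i,j,s,t$ proves \eqref{step}.
\end{proof}

\section{Proof of Theorem 1.1}

\begin{proof}
Define the $C^1$ function
\[
r(T):=r_0+\int_0^TD(s)\,ds,\qquad T\geq0.
\]
Since $\dot x_i=v_i$ and $d_V\leq D$, we have $d_X(T)+4\tb R_V^0\leq r(T)$. If
$t\in[T+\tb,T+2\tb]$, then both $t$ and $t-\tau(t)$ lie in $[T,T+2\tb]$. By
\eqref{maxp}, each agent travels at most $2\tb R_V^0$ during that interval, so
\[
|x_i(t)-x_j(t-\tau(t))|\leq d_X(T)+4\tb R_V^0\leq r(T).
\]
Hence \eqref{low} holds with $\alpha=\Psi(r(T))$, and Lemma~\ref{contr} gives
\begin{equation}\label{rec}
D(T+3\tb)\leq\bigl(1-3\tb\kappa\Psi(r(T))\bigr)D(T),\qquad\forall T\geq0.
\end{equation}

We first bound the positions. Because $r'=D$, inequality \eqref{rec} reads
\[
\kappa\,\Psi(r(T))\,r'(T)\leq\frac{D(T)-D(T+3\tb)}{3\tb}.
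\]
Integrate over $T\in[0,t]$. Since $0\leq D\leq D_0$ by \eqref{maxp}, we obtain
\[
\kappa\int_{r_0}^{r(t)}\Psi(s)\,ds
\leq\frac1{3\tb}\left(\int_0^{3\tb}D(T)\,dT-\int_t^{t+3\tb}D(T)\,dT\right)
\leq D_0.
\]
By the definition \eqref{const} of $\rho$, it follows that
$d_X(t)\leq r(t)\leq\rho$ for all $t\geq0$. As $d_X$ is continuous on
$[-\tb,0]$, this proves \eqref{pos}.

We turn to the velocities. With $C=\kappa\Psi(\rho)$ we have
$\kappa\Psi(r(T))\geq C$, so \eqref{rec} gives $D(T+3\tb)\leq e^{-3C\tb}D(T)$
for all $T\geq0$. Given $t\geq-\tb$, choose the integer $n\geq0$ such that
$3n\tb-\tb\leq t<3n\tb+2\tb$. By \eqref{maxp},
\[
d_V(t)\leq D(3n\tb)\leq D_0\,e^{-3nC\tb}\leq D_0\,e^{-C(t-2\tb)},
\]
which is \eqref{vel}.
\end{proof}

\begin{oss}
The same proof gives two extensions, with the same constants.

(a) The argument never cancels a delayed term between the equations of two
agents, as is done in \cite{RC,C}. It only uses that delayed times lie in
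$[t-\tb,t]$. Therefore $\tau(t)$ may be replaced in \eqref{cs} and
\eqref{weights} by continuous pair-dependent delays $\tau_{ij}(t)\in[0,\tb]$.

(b) Assumption \eqref{tail} serves only to define $\rho$. Without it, the
conclusions still hold for all data such that
$D_0<\kappa\int_{r_0}^\infty\Psi(r)\,dr$.
\end{oss}

\end{document}
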